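# Spider Solitaire Can Need Exponentially Many Moves, yet Is in NP under Optional Removal or on Wide Boards

Claude

*Autonomous unpublished manuscript*

## Spider Solitaire

This paper shows that Spider Solitaire, played with all cards visible, can take exponentially many moves to win. Two decks and ten piles are enough, provided the suits may be long. It also shows that winnability is nevertheless in NP, for any number of suits and decks, if the player may leave completed suits on the table. If they must be removed at once, the same holds on sufficiently wide boards, which for two decks means twelve or more piles. Membership in NP for narrower boards under that rule is left open.

Stern [1] stated that the two-deck game is NP-complete. As in the results for FreeCell [2] and Klondike [3], his certificate is a short winning play. He claimed that $64n^2-72n+8$ moves suffice for suits of length $n$. We show that no polynomial bound holds, because the game contains the Tower of Hanoi. A proof of membership must therefore certify a win without listing its moves.

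Several ideas are borrowed. The separation of reversible from irreversible moves is from [1, 2]. Doing and undoing moves along an acyclic dependency order is standard in planning, where problems with long plans but easy plan existence are known [4]. Lemma 3 extends the analysis of the reversible pebble game on a line by Bennett [5] and by Li, Tromp and Vitányi [6].

The rules are as follows. Ranks run from 1 (ace) to $n$ (king), and each card starts in a pile or in the stock.

- A move takes one or more cards from the top of a pile. They must have one suit, and each must be one rank lower than the card beneath it in the group taken.
- These cards are placed on an empty pile, or on a top card of any suit whose rank is one more than the highest rank moved.
- The player may deal the next cards of the stock, one to each pile from left to right. It will not matter whether dealing is allowed while a pile is empty.
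- A *complete run*, from king to ace in one suit, can be removed from the top of a pile. Under **optional removal** the player decides when, as in [7]. Under **compulsory removal** it is removed at once, as in [1].
- The game is won when no cards remain.

## Spider Solitaire task

A **task** has $m$ sets of cards, each consisting of the ranks $1,\dots,n$ in one suit. No suit is used for more than $d$ sets. The task lists $w$ piles and an ordered stock, which together hold these cards. Piles may have any heights and initially contain no complete run. The **two-deck** game of [1] has four suits, $m=8$ and $d=2$.

**Theorem 1.** *Deciding whether a task can be won is in NP under optional removal. Under compulsory removal it is in NP for tasks with $w\ge m+d+2$. In both cases $n,m,d,w$ are part of the input.*

**Theorem 2.** *For $w\ge10$ and $n\ge2w$, there is a two-deck task with an empty stock that is winnable under either removal rule, and in which every win takes at least $2^{\lfloor (n-2w+5)/3\rfloor}$ moves. For two decks and each fixed $w\ge 10$, the worst-case length of a shortest win is $2^{\Theta(n)}$.*

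**Corollary 3.** *With $w$ part of the input, the two-deck game is NP-complete under optional removal. It is also NP-complete under compulsory removal for tasks with $w\ge12$.*

## Spider Solitaire Domain

A **run** is a sequence of cards of any suits, each lying on the one before it and one rank lower. The card following $c$ in a run is its **child**, and $c$ is that card's **parent**. A card with no child is **exposed**. The **tail** of $c$ consists of $c$ and the cards after it. It splits into maximal one-suit **segments**, whose number is $\sigma(c)$. The card is **ready** if $\sigma(c)=1$.

A move is **reversible** unless it takes a card off a card that is not one rank higher. Reversible moves affect only the maximal run at the top of each pile. The first card of such a run is either at the bottom of its pile, **on the floor**, or lies on a nonmatching card and is **anchored**.

A **layout** records these runs and which cards are anchored, but not which pile holds which floor card. The **seat** of an unanchored card is its parent or the floor. A move in a layout gives a ready, unanchored card a new seat, either the floor or an exposed card of the next higher rank. A **play** is a sequence of such moves. The **load** is the number of floor cards. In the game it is limited to the number $f$ of piles without an anchored card.

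**Level $t$** of a layout is the assignment of seats to the cards of rank $t$. Whether such a card is ready depends only on the levels below $t$. Which cards it can be placed on depends only on level $t$. Hence the moves of rank below $t$ in any play can be **replayed** by themselves, forwards or backwards, whatever the state of the other levels. Only the load needs checking.

Level $t\ge0$ is **open** if some card of rank $t+1$ is exposed, and **closed** otherwise. A card is **pinned** if it is anchored or is a floor card at an open level.

A **$j$-play** from a layout $X$ moves no card pinned in $X$ and keeps the load at most $\operatorname{load}(X)+j$. During it, no level has fewer floor cards than in $X$, since closed levels already have as few as possible. Thus the **excess** of the load over $\operatorname{load}(X)$ is a sum of nonnegative excesses, one for each level.

The **$j$-class** of $X$ consists of the layouts of excess zero reached by $j$-plays. They all have the same open levels and pinned cards, so the $j$-classes partition the layouts.

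A card is **$j$-mobile** if some $j$-play makes it ready. Distinct cards $x,y$ of rank $t$ are **$j$-linked** if some $j$-play on the levels below $t$ makes $x$ ready and then $y$ ready, with excess less than $j$ from the first of these moments through the second. Linking is symmetric. Both notions depend only on the class, and we omit $j$ when the class is given. At a closed level, the connected components of the linking relation on unpinned cards are called **groups**.

## Proof: Spider Solitaire is in NP under optional removal or on wide boards

We first show that a class is described by its mobile cards and linked pairs. The main step is a short certificate that two cards are linked. We then assemble certificates for whole games.

**The structure of a class.**

**Lemma 1.** *Let $C$ be a $j$-class.*

*(a) Replacing one level of a member of $C$ by that level of another member gives a member of $C$.*

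*(b) In any member of $C$, the child of a mobile card is mobile.*

*(c) Moving a mobile unpinned card onto an exposed card of the next rank stays within $C$. So does exchanging the seats of two linked unpinned cards.*

*(d) At an open level, the states occurring in $C$ are exactly those obtained by reseating mobile unpinned cards on cards. At a closed level, they are exactly those obtained by permuting seats within groups.*

*(e) If $x,y$ are linked cards of rank $t$ and level $t-1$ is closed, their children lie in one group.*

*Proof.* (a) Let the level be $t$. Replay the moves of rank at most $t$ in a $j$-play between the two members, then undo those of rank below $t$.

(b) In a play that makes the parent ready, the child either moves at some time or is still its child at the end. Either way it is ready at some time.

(c) For the first claim, make the card ready by lower moves, move it, and undo the lower moves. For the second, play until $x$ is ready and put $x$ on the floor. Continue until $y$ is ready and give it the old seat of $x$. Play backwards to the first moment, give $x$ the old seat of $y$, and undo the rest. Steps from floor to floor are omitted. The excess never exceeds $j$.

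(d) The stated changes are possible by (c). At an open level there are no others, since only mobile unpinned cards ever move.

For a closed level $t$, call a maximal period in which it has positive excess an *excursion*. Every move of rank $t$ begins, continues or ends an excursion. During an excursion the lower levels have excess less than $j$, so the cards of rank $t$ moved in it are pairwise linked. At its end all cards of rank $t+1$ are covered again. The moved cards have therefore permuted their seats.

(e) Let $x$ and $y$ be ready at the moments $\alpha\le\beta$ of a linking play. Let $x'$ be the child of $x$ at the last moment up to $\alpha$ when level $t-1$ had excess zero. Either $x'$ is still that child at $\alpha$, and is ready then, or it has moved during the excursion in progress at $\alpha$. Define $y'$ likewise from $y$ and $\beta$.

From the start of that excursion (or from $\alpha$, if there is none) until $\beta$, the levels below $t-1$ have excess less than $j$. Both $x'$ and $y'$ are ready at some time in this period, so they are equal or linked. By (d), they lie in the same groups as the original children. ∎

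**Lemma 2.** *Suppose a play from $Z$ with load at most $\operatorname{load}(Z)+s$ moves a card pinned in $Z$. The first such card $u$ is mobile in the $s$-class of $Z$. In any member of that class, $u$ can be **dropped** on any exposed card of the next rank, within the same load limit and with nothing else changed.*

*Proof.* Until $u$ moves, the play is an $s$-play. To drop $u$, make it ready by lower moves, move it, and undo the lower moves. A target exists because its level is open. ∎

A **stage of slack $s$** of a $j$-class $C$ is a layout of excess $j-s$ reached from $C$ by a $j$-play. Cards pinned in $C$ remain pinned in a stage, so its whole $s$-class consists of stages of slack $s$. The stages of slack $j$ are the members of $C$.

If $s<j$, some level has positive excess and is therefore open. The play back to $C$ must move one of its floor cards. So Lemma 2 supplies a card $u$, not pinned in $C$, whose drop gives a stage of slack $s+1$.

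Let $D(c)$ be the least value of $\sigma(c)$ in the class under discussion.

**Lemma 3.** *A card $c$ is mobile in a $j$-class if and only if $D(c)\le2^j$. If $\sigma(c)<2^j$, some $j$-play exposes $c$.*

*Proof.* Use induction on $j$. Suppose $\sigma(c)\le2^j$. Only the case $j\ge1$, $\sigma(c)>2^{j-1}$ needs proof. Let $c'$ begin the last $2^{j-1}$ segments of the tail. Make $c'$ ready by a $(j-1)$-play, put it on the floor, and undo that play. Another $(j-1)$-play now makes $c$ ready. The same induction shows that if $\sigma(c)<2^j$, we finish with excess less than $j$. We can then put the child of $c$, if any, on the floor.

Conversely, let $c$ be mobile. Then some stage, of slack $s$ say, has $\sigma(c)=1\le2^s$. We keep the inequality $\sigma(c)\le 2^s$ while raising $s$ to $j$.

If $s<j$, take the card $u$ supplied above. By induction, $D(u)\le2^s$ in the $s$-class. If the tail of $c$ ends at rank $\operatorname{rank}u+1$, first give $u$ a tail with $D(u)$ segments. By Lemma 1(a), this only requires changing levels below $\operatorname{rank}u$, which leaves the tail of $c$ alone. In either case, dropping $u$ gives a stage of slack $s+1$ with $\sigma(c)\le2^{s+1}$. ∎

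Let $c$ be mobile, and let $h$ be the highest open level below $\operatorname{rank}c$. A **best tail** of $c$ is a tail that it has in some member of the class, with $D(c)$ segments and ending at rank $h+1$. One exists, because Lemma 1(b, c) lets us move a card of rank $h$ off the tail.

**Lemma 4.** *Suppose that in some member of the class, the tail of this card $c$ begins with a one-suit sequence $c,\dots,q$, where $\operatorname{rank}q>h$. Continuing that sequence along a best tail of $q$ gives a best tail of $c$.*

*Proof.* The combined tail occurs in the class by Lemma 1(a). By induction, it suffices to show $D(q)\le D(c)$ when $q$ is the child of $c$.

Let $v$ be the child of $c$ in a best tail. We may assume $v\ne q$, so $v$ and $q$ lie in one group. If the next level down is open, then $D(q)=1$. Otherwise, by Lemma 1(e), $q$ can take over the child of $v$ with the rest of that tail. This gives $q$ at most $\sigma(v)$ segments if $v$ has the suit of $c$, and at most $\sigma(v)+1$ if not. In each case that bound equals $D(c)$. ∎

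**Patches and facts.**

A **patch** is a set of runs. We regard it as a layout by seating the first card of each run on its own anchored dummy card. Dummies do not count as cards of the patch, and a rearranged patch must again have all dummies covered and no floor cards.

A patch **occurs** in $X$ if each of its cards has the same child, or lack of one, in $X$, and its cards below its top rank are unpinned in $X$.

Rank $t$ is **$j$-free** in a patch if two cards $a,b$ of that rank are $j$-linked by a play in which $a$ is exposed at the first of the two moments. A **fact of index $j$** says that, in a given patch, a card is $j$-mobile, a pair is $j$-linked, or a rank is $j$-free.

**Lemma 5.** *The following rules for deriving facts are sound.*

- **R1.** *Facts persist when the index increases. A card with $\sigma\le2^j$ is $j$-mobile. Two $j$-mobile cards of rank $t$ are $(j+1)$-linked, and if one has $\sigma<2^j$, then $t$ is $(j+1)$-free. If two cards of rank $t$ are $j$-linked, then $t$ is $(j+1)$-free.*
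- **R2.** *Facts about a patch hold wherever it occurs.*
- **R3.** *Facts of index at least $j$ survive exchanging two $j$-linked cards, or moving a $j$-mobile card from one card to an exposed card.*
- **R4.** *Let $e<p$. Suppose all cards of rank $e$ are $j$-mobile, some card of rank $e+1$ is exposed, and all ranks strictly between $e$ and $p$ are $j$-free. Then facts of index at least $j$ survive any rearrangement of levels $e,\dots,p-1$.*
- **R5.** *Suppose the cards of rank at most $e$ form the tail of one card $z$ of rank $e$. Facts about ranks above $e$ survive replacing it by any tail that starts with $z$ and has no more segments.*
- **R6.** *Let $u$ be $j$-mobile and begin a run. Put $u$ on an exposed card and discard its dummy. Facts about ranks up to $\operatorname{rank}u$ survive. Facts of index $i\ge j$ about higher ranks survive with index $i+1$.*

*Proof.* For R1, use Lemma 3 and join the plays for two mobile cards through the initial layout. For its last sentence, put the child of the first ready card on the floor and then return it.

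For R2, imitate the play, using the actual seat of a run in place of its dummy. R3 follows from Lemma 1(c).

For R4, we show that all these rearrangements lie in the $j$-class. For level $e$ this is Lemma 1(d). Suppose it holds for level $t-1$, and let $a,b$ witness that $t$ is free. Given a third card $c$ of rank $t$, interchange the children of $a$ and $c$. The witnessing play now works with $c$ in place of $a$, because an exposed card is ready whatever its suit. Thus every other card of rank $t$ is linked to $b$, and Lemma 1(c) gives every arrangement of level $t$.

For R5, call the join between consecutive cards of the tail *cut* when the second is on the floor. Call segment $i$, counted from $z$, *marked* if a join inside it or just after it is cut. In the new tail, keep the join between segments $i$ and $i+1$ cut exactly when segment $i$ of the old tail is marked.

Except in the last segment, a join inside a segment can be cut or restored only while a later cut marks that segment. So mark $i$ changes only when the first card of segment $i+1$ moves. Segment $i+1$ is then marked or last, so the corresponding move in the new tail is legal. The new tail uses no more floor cards, and $z$ is ready in it whenever $z$ is ready in the old one.

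For R6, the first claim holds because the levels below $\operatorname{rank}u$ are unchanged. For the second, make $u$ ready, put it on the floor, and undo the lower moves. This is a $(j+1)$-play. Then imitate the old play, using the floor in place of the discarded dummy. ∎

Each application of a rule can be checked in polynomial time.

**Short derivations.**

An exchange may depend on exchanges at many lower ranks, each with dependencies of its own. To avoid this branching, we build one patch in which R4 supplies the lower exchanges. It will contain only cards whose movements we can account for.

A **$j$-tool** for cards $x,y$ of rank $r$ in $X$ is a patch $W$ occurring in $X$, with a number $0\le e<r$ and a card $q$, such that:

- **T1.** The top rank of $W$ consists of $x$ and $y$. Each rank in $(e,r]$ has at least two cards. The cards of rank at most $e$, if any, form the tail of one card of rank $e$. This tail is the **stem**, and it has fewer than $2^j$ segments.
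- **T2.** If level $t$ is open in $X$ and $W$ has cards of rank $t+1$, one of them is exposed.
- **T3.** The tail of $x$ begins with a one-suit sequence $x,\dots,q$. No card of $W$ of rank above $\operatorname{rank}q$ is exposed.
- **T4.** It has been derived that $x,y$ are $j$-linked, that all ranks in $(e,r]$ are $(j+1)$-free, and that all ranks strictly between $e$ and $\operatorname{rank}q$ are $j$-free.

By T1, some card of rank $e+1$ is exposed. So level $e$ is open and $\operatorname{rank}q>e$. Every $j$-tool is also a $(j+1)$-tool.

**Lemma 6.** *If $x,y$ are linked in a $j$-class $C$, some member of $C$ has a $j$-tool for them whose derivation has size polynomial in $j$ and the size of the task.*

*Proof.* We give three mutually recursive constructions, each working in a $j$-class $C$. They only establish existence and need not be efficient.

- **Swap** takes linked cards $x,y$ and returns a member of $C$ with a $j$-tool for them.
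- **Pair** takes distinct mobile cards $x,y$ of rank $r$ and returns a member of $C$ with a $(j+1)$-tool for them. In it $x$ has a best tail, the stem has at most $2^j$ segments, and both cards are derived to be $j$-mobile. If $D(x)<2^j$, all ranks in $(e,r]$ are derived to be $(j+1)$-free.
- **Extend** takes a $j$-tool $W$ in $X\in C$ and a mobile card $c$. Here $c$ is either $q$, or a pinned card outside $W$ with $e\le\operatorname{rank}c<\operatorname{rank}q$. It returns $X^*\in C$, equal to $X$ on levels from $\operatorname{rank}c$ up, and a patch $W^*$ containing $c$, such that:
  - $W^*$ occurs in $X^*$ and satisfies T1–T3 with the same $x,y,q$ and some $e^*\le e$, except that $c$ may be pinned and the stem may have $2^j$ segments;
  - the facts T4, with the old $e$, are derived for $W^*$;
  - it is derived that $c$ is $j$-mobile and that all ranks in $(e^*,e]$ are $(j+1)$-free;
  - if $\operatorname{rank}c>e$, then $c$ has a best tail.

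Lemma 1(a) is used throughout to choose levels independently.

*Extend.* Put $\rho=\operatorname{rank}c$. Let $p_\rho,\dots,p_{h+1}$ be a best tail of $c$, indexed by rank. If $\rho>e$, then $h\ge e$. Set $v_\rho=c$, and for $t=\rho-1,\dots,e$ proceed as follows.

- If $t>h$ and $p_t\notin W$, set $v_t=p_t$. If also $v_{t+1}\notin W$, make $p_t$ the child of $v_{t+1}$ by exchanging it with the present child.
- Otherwise let $v_t$ be the child of $v_{t+1}$, and stop if there is none.

For $t>h$, induction and Lemma 1(d, e) show that $p_t$, $v_t$ and the child of $v_{t+1}$ lie in one group. So the exchanges stay in $C$. They change no child of a card of $W$, so $W$ still occurs. Every $v_t$ is mobile by Lemma 1(b), and is unpinned if $t<\rho$.

Suppose $v_e$ exists and lies outside $W$. If $W$ has no stem, give $v_e$ a best tail. If its stem begins with $z$, call Pair on $z,v_e$ and take the levels below $e$ from the result. Since $D(z)<2^j$ by T1, this call also shows that all ranks in its interval $(e^*,e]$ are $(j+1)$-free. When Pair is not called, put $e^*=e$.

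Let $W^+$ consist of $W$ and the cards $v_t$, where the best tail or the patch just obtained, if any, takes the place of the stem. This set is closed under taking children. The facts of $W$ hold in it by R5 and R2, and those from Pair hold by R2. All its cards of rank $e$ are derived to be $j$-mobile, by R1 or by Pair.

If $\rho=e$, return $W^+$. Otherwise all the $p_t$ lie in $W^+$. For each $t$ with $h<t<\rho$, exchange $p_t$ with the child of $p_{t+1}$. Then move the child of $p_{h+1}$, if any, to an exposed card of $W^+$, which exists by T2. These changes stay in $C$ and give $c$ a best tail. The facts survive by R4, and $c$ is $j$-mobile by R1.

It remains to check T1–T3. The rearrangement preserves the number of exposed cards of each rank. Levels from $\rho$ up are unchanged, and no card of rank $\operatorname{rank}q$ or higher was added. The cards of rank at most $e$, if any, form the old stem, a best tail, or the tool from Pair. The three conditions follow.

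*Pair.* Take best tails $T_x,T_y$. Both end at rank $h+1$, where $h$ is the highest open level below $r$. As long as they are disjoint, they can be realized together, since at each level two exchanges within groups give both parents their desired children.

Suppose first that they are disjoint throughout. Realize both, with the last card of $T_x$ exposed. If the last card of $T_y$ has a child $z$, then $z$ is mobile, and we give it a best tail. Let $W$ consist of the tails of $x$ and $y$, with $e=h$. Moving $z$ to the end of $T_x$ would give $y$ the tail $T_y$. So R1 and R3 derive that all cards of $T_x$ and $T_y$ are $j$-mobile.

Otherwise let $g$, of rank $t$, be their first common card. It has two different parents in members of $C$, so it is linked to some unpinned card $b$. Call Swap on $g,b$, and then Extend on the card $q$ of the resulting tool. By T2 and T3, that card has rank above $h$. So by Lemma 4, $g$ has a best tail in the resulting patch $W^*$.

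Seat $g$ on its parent in $T_x$, seat $b$ on the parent of $g$ in $T_y$, and realize both tails above rank $t$. Let $W$ consist of $W^*$ and these upper parts, with $e=e^*$. Now $x$ has a best tail, and exchanging $g$ with $b$ would give $y$ one. By R1–R3, the cards of both tails above rank $t$ are derived to be $j$-mobile. The ranks in $(e,t]$ are $(j+1)$-free by Extend.

In both cases, let the new $q$ be the last card of the first segment of the tail of $x$. T1–T3 hold, because the levels strictly between $h$ and $r$ are closed and that tail ends at rank $h+1$.

At each rank where we derived two $j$-mobile cards, R1 shows that they are $(j+1)$-linked and that the rank is $(j+2)$-free. The rank is $(j+1)$-free if its card in the tail of $x$ has $\sigma<2^j$. This holds below $\operatorname{rank}q$, and it holds everywhere if $D(x)<2^j$. So T4 and the other promises are met.

*Swap.* Take a linking play, and let $Z$ be its layout at the first of the two moments. Consider the plays from $Z$ that move no card pinned in $C$ and keep the excess over $C$ below $j$. Among the layouts they reach, choose $Z_0$ of least load. It is a stage of some slack $s\ge1$.

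By Lemma 2 and minimality, no such play from $Z_0$ moves a card pinned in $Z_0$. Hence $x$ and $y$ are both mobile in the $(s-1)$-class of $Z_0$. Pair, applied in that class, gives a stage of slack $s$ with an $s$-tool $W$.

We now raise $s$ to $j$, one step at a time. Let $u$, of rank $t$, be the card supplied by Lemma 2. If an exposed card of rank $t+1$ lies outside $W$, drop $u$ there and keep the tool.

Otherwise all exposed cards of rank $t+1$ lie in $W$. Then $t<\operatorname{rank}q$ by T3, and $u\notin W$ because $u$ is pinned. Working in the $s$-class, distinguish two cases.

- If $t<e$, the stem ends at rank $t+1$. Give $u$ a best tail, add that tail to $W$, and drop $u$. The stem now has fewer than $2^s+2^s$ segments.
- If $t\ge e$, call Extend on $u$ and then drop $u$.

In both cases, R1, R2 and R6 give T4 with index $s+1$. The ranks newly covered by Extend are at most $t$, so R6 does not increase their index. T2 persists because any remaining exposed card of rank $t+1$ lies in the patch. T1 and T3 also persist. We have a stage of slack $s+1$ with an $(s+1)$-tool.

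*Size.* Treat Extend as part of its caller. Attach to each call of Pair or Swap the interval $(e,r]$ of its output. Every call that it makes has a smaller top rank or a smaller $j$, and neither quantity increases. So the recursion terminates.

The calls made directly by one call have disjoint intervals inside its own, since each later one has the current $e$ as its top rank. Two calls with the same top rank are therefore nested, and so have different values of $j$. Hence there are at most $n(j+1)$ calls, each adding polynomially many rule applications. ∎

**Certificates.**

**Lemma 7.** *When nothing is removed, deciding whether two game positions are connected by reversible moves is in NP.*

*Proof.* First we certify that a layout $Y$ lies in the $j$-class of $X$.

- For each open level, list the mobile unpinned cards. With each, give a member of the class in which it has $\sigma\le2^j$ (Lemma 3).
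- For each closed level, list the linked unpinned pairs. With each, give a member of the class, a patch occurring in it, and a derivation of the link (Lemma 6).

The verifier works upward by rank. By Lemma 1, the lists accepted below level $t$ describe states of those levels, any combination of which occurs in the class. It checks that each witness for level $t$ uses such states below $t$, and then checks the tail or the derivation. Finally it checks $Y$ against all the lists. This test is sound, and it is complete by Lemma 1(d).

Next we certify that layouts $X,Y$ are connected with load at most $f$. Starting from $X$, apply Lemma 2 as long as some pinned card can be moved. Each drop lowers the load. It is certified by a member of the current class in which the card's tail meets the bound of Lemma 3. We end at a layout $X^\circ$ whose pinned cards can never move. Obtain $Y^\circ$ likewise.

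If $X$ and $Y$ are connected, a play between $X^\circ$ and $Y^\circ$ moves no pinned card of either. So they have equal numbers of floor cards at each level and lie in one class, which we can certify.

Finally we account for which pile holds which floor card, since this affects dealing. Fix a position $P$. Call a pile *loose* if it is empty in some position connected to $P$. We claim that the contents of loose piles can be permuted at will.

Permuting the $f$ piles without anchored cards maps plays to plays. So the achievable permutations form a group, which is the same for all positions connected to $P$. Work in such a position $R$ with layout $X^\circ$. Transposing two empty piles of $R$ changes nothing.

Let a loose pile have bottom card $u$ of rank $t$ in $R$. Just before or just after $u$ first moves, it is ready and the load is below $f$. Replay from $R$ only the moves of rank below $t$ up to that time. This reaches a position in which $u$ is ready and another pile is empty. Moving $u$ there transposes the two piles. In $R$, that other pile was empty or had a bottom card of rank below $t$. By induction on $t$, these transpositions connect all loose piles, which proves the claim.

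Thus $Q$ is connected to $P$ exactly when the following hold: their anchored cards and the cards beneath them agree, their layouts are connected, and every pile whose bottom card differs is loose. A nonempty pile is certified loose by a connected layout in which its bottom card is off the floor, or is ready while the load is below $f$. ∎

**Lemma 8.** *Let $w\ge m+d+2$. Suppose two positions without complete runs are connected by reversible moves when nothing is removed. Then they are connected by reversible moves that never form a complete run.*

*Proof.* Treat the kings one at a time. We alter the moves so that a king $K$ never heads a complete run, keeping this true for the kings already treated.

Consider a position in which $K$ heads a complete run. Call a pile *safe* if it has no ace on top and its top segment contains no treated king of the suit of $K$. There are at least $w-m-(d-1)\ge3$ safe piles. A *split* of the position moves a piece $a,\dots,1$ of the run of $K$, with $a<n$, onto a safe pile where it fits. Every safe pile admits a split, and no split completes the run of a treated king.

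Take splits with pieces $a,\dots,1$ and $b,\dots,1$ on different piles $A$ and $B$, where $a\le b$. To pass from the first to the second, move $b,\dots,a+1$ from the run of $K$ to $B$ (if $a<b$), and then move $a,\dots,1$ from $A$ to $B$. Neither $K$ nor a treated king heads a complete run meanwhile. Two splits on the same pile are connected through another safe pile. So all splits of a position are connected.

A maximal period in which $K$ heads a complete run is entered from a split and left to a split. For each move within the period, keep the piece on a safe pile other than that move's source and target, and imitate the move. This eliminates the period. ∎

We can now prove Theorem 1. A card is placed on a nonmatching card only initially or when it is dealt. So a win contains at most $mn$ irreversible moves, $mn$ deals and $m$ removals. Under compulsory removal, also single out the at most $m$ moves that complete a run.

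The certificate lists the positions before and after these steps, and connects them by the certificates of Lemma 7. Under compulsory removal, the verifier also checks that complete runs are removed at once. The positions to be connected then contain no complete run, and Lemma 8 shows that the connections can be played legally. ∎

## Proof: Spider Solitaire can need exponentially many moves

Put $M=n-2w+9$, and call a card **low** if its rank is at most $M$. For $1\le t\le M$, let $J_t$ be a card of rank $t$, a heart if $t$ is odd and a diamond if $t$ is even. The piles are of four kinds.

**Peg piles:** The bases $B_0,B_1,B_2$ have rank $M+1$. The card $B_1$ is a heart and the other two are clubs. Pile 0 holds the reserve, then $B_0$, then $J_M,\dots,J_1$. Piles 1 and 2 hold $B_1$ and $B_2$, each followed by the spades $M,\dots,1$.

**Empty piles:** There are two.

**Blockers:** The other $w-5$ piles hold one heart each, of ranks $M+3,M+5,\dots,n$.

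**Reserve:** From the top down, it begins with two spade runs $n,\dots,M+1$. Next come a club run $M,\dots,1$ and a club run $n,\dots,M+2$, and then the same two club runs again. Each run has its lowest rank on top. The remaining red cards follow in the order in which they are used below.

We first show that the task can be won. Regard the $J_t$ as disks of the Tower of Hanoi. Suppose $J_t$ is on peg pile $a$ and all smaller disks are on the peg pile other than $a$ and $b$. The following moves transfer it to $b$, with steps 2 and 4 omitted if $t=1$.

1. Move the spades $t,\dots,1$ from $b$ to an empty pile.
2. Move the spades $t-1,\dots,1$ from $a$ to the other empty pile.
3. Move $J_t$ to $b$.
4. Put the spades $t-1,\dots,1$ on $J_t$.
5. Put the spades $t,\dots,1$ on $a$.

Transfer the whole tower to pile 1 in this way. Move the spades from $B_0$ to one empty pile and $B_0$ to the other. Both spade suits can now be completed on the reserve and removed. Move the first low club run onto $B_0$, and move the result onto the next club run, completing a suit. Do the same with $B_2$.

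Three piles are now empty. Take red cards in the order ♥1, ♦1, ♥2, ♦2, and so on. Move each to an empty pile, and put on it the run of its suit built so far. The first round uses the $J_t$, $B_1$ and the blockers, with the reserve supplying the other cards. A second round from the reserve wins the game.

Now consider any win, up to the first moment when $B_0$ is exposed. That moment must come, since $B_0$ must eventually receive a club. Until then the reserve is inaccessible, so no base or blocker can be placed on a card. The bases and blockers occupy $w-2$ different piles, so at most two low cards are on the floor.

At each low level there are three cards and three possible parents. So there are as many floor cards as exposed parents. Assign each low floor card its own exposed parent, called its *home*, by two rules.

- A card moved from a parent to the floor takes that parent as its home.
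- When a card $c$ is placed on the home of a different floor card $u$, the card $u$ inherits the former parent or home of $c$.

Joining each low card to its parent or home gives three chains, one from each base. Call them *pegs*. They change only under the second rule, which exchanges the parts of two pegs that begin at $c$ and at $u$.

From now on, call only $J_2,\dots,J_M$ *disks*. We claim that a run beginning with a low floor card has no disk except possibly its first card. This holds when the run is created, since it then has one suit. A disk $J_t$ could join it later only by being moved alone. But then $J_t$ is exposed, so a card of rank $t-1$ is on the floor. Its target is exposed too, so a card of rank $t$ is on the floor. These are the only low floor cards, and the target, of rank $t+1$, lies in neither run. This proves the claim.

The parts exchanged under the second rule consist of the one-suit tail of $c$, the run of $u$, and at most one other floor run. They therefore contain at most one disk of rank below that of $c$. Hence:

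(∗) *When a disk changes from peg $a$ to peg $b$, at most one smaller disk is on these two pegs, both just before and just after the move.*

Call a set of at least three disks *gathered* on a peg if at most one of them is elsewhere. We claim that taking the $3i$ smallest disks from gathered on $a$ to gathered on $b\ne a$ requires at least $2^i-1$ moves.

This is clear for $i=1$. For $i+1$, one of the three largest disks concerned starts on $a$ and ends on $b$. By (∗), just before its first change the $3i$ smallest are gathered on a peg other than $a$. Just after its last change they are gathered on a peg other than $b$. So at least $2(2^i-1)+1$ moves are needed.

When $B_0$ is exposed, peg 0 consists of $B_0$ and at most two floor runs, so it holds at most two disks. One of $J_M,J_{M-1},J_{M-2}$ has therefore left it. Just before that happened, the $M-4$ smallest disks were gathered on another peg. The win thus takes at least
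$$2^{\lfloor (M-4)/3\rfloor}=2^{\lfloor (n-2w+5)/3\rfloor}$$
moves. For ten piles and $n=72$, this already exceeds the bound claimed in [1].

For the upper bound, a shortest win has $O(n)$ periods of reversible moves and repeats no position. Each of the $8n$ cards has at most nine possible seats, so a period contains at most $w!\,9^{8n}$ positions. This completes the proof of Theorem 2. ∎

## Proof: Spider Solitaire is NP-hard

NP-hardness is not a new claim, but the construction in [1] is not fully specified. To make Corollary 3 self-contained, we give a simplified form of the reduction from 3SAT in [1, 2].

The stock is empty. Each variable, each literal, each clause and one further *key* gets its own block of consecutive ranks, with gaps between blocks. Suits are chosen freely from the two decks. Piles are listed by rank from the bottom up.

**Variable piles:** A variable with block $\{a,a+1\}$ has a pile $(a+1)$. Each of its two literals $\ell$ has a pile $(b_\ell,\ a)$, where $b_\ell$ is the highest rank in the block of $\ell$.

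**Occurrence piles:** If the $i$-th occurrence of $\ell$ is in the clause with block $\{c,c+1\}$, there is a pile $(c+1,\ b_\ell-2i,\ b_\ell-2i+1)$.

**Key piles:** Let $G$ be the number of cards used so far plus the number of clauses, and let $L=G+10$. There are $L$ one-card piles, of ranks $k,k-2,\dots,k-2L+2$ in the key block.

**Reserve:** One more pile holds, from the top down, a card of rank $c$ for each clause, then cards of ranks $k-1,k-3,\dots,k-2L+3$, and then all remaining cards in increasing order of rank.

Until the clause cards have left the reserve, no bottom card has an available parent, so no pile becomes empty. Only one card of rank $a$ can move, so only one literal of each variable is uncovered. The occurrence piles of $\ell$ cannot change unless $b_\ell$ is uncovered. If it is, their upper cards can be stacked on it in order. Thus all clause cards can leave the reserve if and only if the formula is satisfiable.

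Once they have left, stack the key cards into one run, which empties $G+9$ piles. Spread the $G$ other cards one to a pile. Every pile now has its lowest ranks on top, and at least nine piles are empty. The eight suits can be built from the aces upward, as in the previous section, under either removal rule.

So the task is winnable exactly when the formula is satisfiable. It has at least twelve piles, and Corollary 3 follows from Theorem 1. ∎
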